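# ON THE LIMITS OF CALIBRATION OF SILVERMAN'S TEST FOR MULTIMODALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall and York (2001) calibrated Silverman's bootstrap test of unimodality by multiplying the critical bandwidth by a factor $\lambda$. We ask which nonrandom factors control the level over all unimodal densities at once. We treat the test on the whole line, with the normal kernel and without rescaling of the resample. There is a sharp threshold. If $\lambda^2=c\log\log n/\log n$ and the nominal level is fixed below $1-e^{-1/2}$, then the largest probability of false rejection tends to zero when $c<3/2$ and to one when $c>3/2$. No smoothness or tail conditions are imposed on the null hypothesis, and staircase densities attain the threshold. For every $c>0$ the test remains consistent against all compactly supported alternatives. If instead $\lambda$ is fixed, no sequence of nominal levels makes the test both valid and consistent, because the uniform distribution produces asymptotically smaller $p$-values than some compactly supported bimodal distributions.

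**Key words and phrases:** Bootstrap, calibration, critical bandwidth, distribution-free test, mode, sharp threshold, size.

## 1. Introduction

Silverman (1981, 1983) proposed rejecting unimodality when the smallest bandwidth that makes a kernel density estimator unimodal is large compared with its bootstrap counterpart. Hall and York (2001) inserted a factor $\lambda$ into this comparison. They chose it to make the limiting level correct at each smooth density whose only stationary point is a quadratic mode. At the 5% level their factor is about 1.13.

The hypothesis of unimodality is much larger than that class of densities, and even within the class their result is pointwise. In this paper we find how far the same device can be taken towards a test that is valid for the whole hypothesis. We allow any nonrandom factor $\lambda_n$, and study the test on the whole line, without rescaling of the resample.

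The critical factor turns out to be
$$\Big(\frac{3\log\log n}{2\log n}\Big)^{1/2}.$$
If $\lambda_n$ exceeds this quantity by a fixed proportion, the size of the test tends to one, even when the supremum defining size is taken only over Hall and York's class. If $\lambda_n$ falls short of it by a fixed proportion, and the nominal level is below $1-e^{-1/2}\approx0.39$, the size tends to zero. The second statement is uniform over all unimodal densities, including those with poles, heavy tails or arbitrarily many flat parts.

Validity does not come from a test that never rejects. Against compactly supported alternatives the test is consistent as soon as $\lambda_n(\log n)^{1/2}\to\infty$, and this order cannot be reduced. Thus distribution-free, consistent calibrations exist, but their orders of magnitude span only a factor $(\log\log n)^{1/2}$. We also show that keeping $\lambda$ fixed and lowering the nominal level cannot achieve the same end. Hall and York's choice of the bandwidth ratio, rather than the level, as the quantity to adjust is therefore essential here.

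Earlier asymptotic theory includes that of Mammen, Marron and Fisher (1992), who found the order of the critical bandwidth at regular densities. Cheng and Hall (1999) calibrated the test for a mode accompanied by a shoulder, and gave evidence that calibration for a mode alone is anticonservative there. Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) combined the critical bandwidth with excess mass, obtaining pointwise level accuracy for any number of nondegenerate modes.

It is recognised that flat parts cause trouble for bandwidth tests; see Hall and Heckman (2000). The work closest to ours is that of Kostyshak (2025). He explained informally that smoothing gives the resampling model a slope where the true curve has none, illustrated the resulting excess of rejections by simulation in regression, and proposed deleting apparently flat regions before testing. Our examples exploit this mechanism. Our contribution is to find its exact strength, and to prove that no unimodal density produces a stronger effect. Distribution-free inference about modes is available from other statistics (Donoho (1988), Dümbgen and Walther (2008)), but we know of no earlier uniform result for the bootstrap bandwidth test.

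Section 2 defines the test and its size. Section 3 states the results, and Section 4 proves them.

## 2. The Calibrated Test and Its Size

### 2.1. Definition of the test

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a density $f$, with extremes $X_{(1)}$ and $X_{(n)}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put
$$\phi_h(x)=h^{-1}\phi(x/h),\qquad \hat f_h(x)=n^{-1}\sum_{i=1}^n\phi_h(x-X_i),\qquad f_h=f*\phi_h .$$
Silverman (1981) proved that the number of modes of $\hat f_h$ is nonincreasing and right-continuous in $h$. Hence there is a critical bandwidth $\hat h$ such that $\hat f_h$ is unimodal if and only if $h\ge\hat h$.

Draw a resample $X_1^*,\dots,X_n^*$ from $\hat f_{\hat h}$, and compute from it $\hat f_h^*$ and $\hat h^*$. Let $P^*$ and $E^*$ denote probability and expectation given $\mathcal X$. The calibrated test rejects unimodality if $p_n(\lambda)\le\alpha$, where
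$$p_n(\lambda)=P^*(\hat h^*>\lambda\hat h)=P^*(\hat f^*_{\lambda\hat h}\text{ is not unimodal}).\tag{2.1}$$
Silverman's test is the case $\lambda=1$. The rejection region grows with $\lambda$. Throughout we write
$$\ell=\log n,\qquad \tau=(1+\lambda^2)^{1/2},\qquad \Lambda_n(c)=(c\log\ell/\ell)^{1/2}.$$

### 2.2. Size of the test

Let $\mathcal U$ be the class of densities that have a version which, for some $m$, is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. The size of the test is
$$S_n(\alpha,\lambda)=\sup_{f\in\mathcal U}P_f\{p_n(\lambda)\le\alpha\}.$$

Let $\mathcal U_0\subset\mathcal U$ be the class in Hall and York's Theorem 3.1. Its members are supported on a compact interval and twice continuously differentiable there. They have nonzero one-sided slopes at the endpoints and a single stationary point, which is an interior mode with $f''<0$.

The size is unchanged if $\mathcal U$ is replaced by $\mathcal U_0$. To see this, note that for bounded $f\in\mathcal U$ with mode $m$,
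$$(x-m)f_h'(x)+h^2f_h''(x)=\int(y-m)\phi_h(x-y)\,df(y)=-\int|y-m|\,\phi_h(x-y)\,|df(y)|<0.\tag{2.2}$$
Thus $f_h$ has just one stationary point, a nondegenerate maximum. Given $f\in\mathcal U$, truncate it, smooth it with a small $h$, subtract a small constant, take the positive part and renormalise. This shows that the members of $\mathcal U_0$ that are Lipschitz on the line are $L^1$-dense in $\mathcal U$. For each $n$ the rejection probability is $L^1$-continuous in $f$, and the claim follows.

### 2.3. Origin of the threshold

The following informal calculation is not used in the proofs. Suppose $f$ has a flat step of unit length on a descending flank. At the centre of the step, the ratio of the mean of $\hat f_h'$ to its standard deviation is of size $(nh)^{1/2}\phi\{1/(2h)\}$. A false mode may survive until this ratio is about 1, which happens when $1/(2h)\sim\ell^{1/2}$.

The bootstrap estimator $\hat f^*_{\lambda h}$ has mean $\hat f_{\tau h}$. For small $\lambda$, replacing $h$ by $\tau h$ multiplies the slope by about $n^{\lambda^2/2}$. Using the bandwidth $\lambda h$ multiplies the standard deviation by $\lambda^{-3/2}$. When $\lambda=\Lambda_n(c)$ these factors are $\ell^{c/2}$ and $\ell^{3/4+o(1)}$, and they balance at $c=3/2$.

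## 3. Theoretical Results

### 3.1. The threshold for validity

For $d\ge1$, let $f^{[d]}$ be the staircase density proportional to $d+1$ on $(-\frac12,0]$, to $d+1-j$ on $(j-1,j]$ for $1\le j\le d$, and to zero elsewhere.

**Theorem 3.1.** (a) *If $0<\alpha<1-e^{-1/2}$ and $0<\lambda_n\le\Lambda_n(c)$ for some $c<3/2$, then $S_n(\alpha,\lambda_n)\to0$.*

(b) *If $0<\alpha<1$ and $\lambda_n\ge\Lambda_n(c)$ for some $c>3/2$, then $S_n(\alpha,\lambda_n)\to1$. Indeed, for each $d$,*
$$\liminf_{n\to\infty}P_{f^{[d]}}\{p_n(\lambda_n)\le\alpha\}\ge1-2^{-d}.$$

The densities in (b) do not depend on $n$. Hence the threshold is the same if validity is required only at each fixed $f\in\mathcal U$. The theorem also implies that Hall and York's aim, correct level at regular densities, is incompatible with any control of size.

**Corollary 3.1.** *If $0<\alpha<1$ and $\limsup S_n(\alpha,\lambda_n)<1$, then $P_f\{p_n(\lambda_n)\le\alpha\}\to0$ for every $f\in\mathcal U_0$.*

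### 3.2. Consistency

**Theorem 3.2.** (a) *If $\lambda_n^2\log n\to\infty$ and $f\notin\mathcal U$ is compactly supported, then $p_n(\lambda_n)\to0$ in probability.*

(b) *If $\lambda_n^2\log n\to0$, then $p_n(\lambda_n)\to1$ uniformly over all samples of $n$ distinct points.*

In particular, take $\lambda_n=(\log\log n/\log n)^{1/2}$ and $\alpha=0.05$. The size then tends to zero, and the power tends to one against every compactly supported alternative.

### 3.3. Adjusting the nominal level

By a *step density* we mean a compactly supported, piecewise constant density with finitely many jumps. The uniform density is an example.

**Theorem 3.3.** *Fix $\lambda>0$.*

(a) *If $f$ is a unimodal step density then, with probability tending to $1$,*
$$p_n(\lambda)\le n^{-\lambda^2}(\log n)^{3\tau^2}.$$

(b) *Let $f\notin\mathcal U$ have compact support with upper endpoint $\beta$. Suppose that, for some $\gamma>0$, $f(\beta-u)/u^{\gamma-1}$ is bounded away from zero and infinity as $u\downarrow0$. Then, with probability tending to $1$,*
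$$p_n(\lambda)\ge n^{-\lambda^2}(\log n)^{\lambda^2\gamma/2-2\tau^2}.$$

By (a), Silverman's test and each of its fixed calibrations reject a uniform sample with probability tending to one. Now let $f$ be an equal mixture of two disjointly supported translates of the Beta$(\gamma,\gamma)$ density, with $\gamma>10\tau^2/\lambda^2$. The bound in (b) then exceeds that in (a). So for *every* sequence $\alpha_n$,
$$\max\big[P_{\rm uniform}\{p_n(\lambda)\le\alpha_n\},\;P_f\{p_n(\lambda)>\alpha_n\}\big]\to1 .$$
No adjustment of the level enables the test to separate this pair of distributions correctly.

### 3.4. Scope of the results

In practice the resample is often shrunk to match the sample variance. This can only reduce $p_n(\lambda)$, so Theorems 3.1(b), 3.2(a) and 3.3(a) hold for that version too. The other statements are claimed only for (2.1).

We do not treat the boundary case $c=3/2$, tests on a bounded interval, or null hypotheses with several modes. Our error bounds decrease very slowly, so the threshold should not be read as a numerical recommendation for moderate $n$.

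## 4. Technical Arguments

### 4.1. Preliminary lemmas

The symbols $C$ and $\delta$ denote positive constants whose values may change, and inequalities are asserted for sufficiently large $n$. Put
$$D_k(x,h)=nh^{k+1}f_h^{(k)}(x)=n\int\phi^{(k)}\Big(\frac{x-y}h\Big)f(y)\,dy,\qquad N=D_0 .$$
Define $\hat D_k,\hat N$ from $\hat f_h$, and $D_k^*,N^*$ from $\hat f_h^*$, in the same way. Then
$$E^*D_k^*(x,\lambda\hat h)=(\lambda/\tau)^{k+1}\hat D_k(x,\tau\hat h).\tag{4.1}$$
The first two lemmas hold for every density, so they may also be applied conditionally to the resample.

**Lemma 4.1.** *For each $A>0$ there is a constant $C$, depending only on $A$, such that for every integer $q\ge2$, with probability at least $1-q^{-A}$,*
$$|\hat D_k(x,h)-D_k(x,h)|\le C\big[\{N(x,h)+n/q+\log q\}\log q\big]^{1/2}$$
*for all $x$, all $h>0$ and $0\le k\le4$.*

**Proof.** Let $\hat\nu(J)$ count the data in an interval $J$, and let $\nu(J)$ be its mean. Divide the line into $q$ intervals of equal probability. Apply Bernstein's inequality to the at most $q^2$ unions of consecutive intervals. Then, conditionally on the counts, apply the Dvoretzky–Kiefer–Wolfowitz inequality within each interval. With the stated probability we obtain, for all intervals $J$,
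$$|\hat\nu(J)-\nu(J)|\le C[\{\nu(J)+n/q+\log q\}\log q]^{1/2}.$$

Let $J_u$ be the interval between $x$ and $x-hu$. Integration by parts bounds $|\hat D_k-D_k|$ by $\int|\phi^{(k+1)}(u)|\,|\hat\nu(J_u)-\nu(J_u)|\,du$. The lemma follows because $\nu(J_u)\le N(x,h)/\phi(u)$ and $|\phi^{(k+1)}|\phi^{-1/2}$ is integrable. ∎

Let $\mathcal E$ be the event in Lemma 4.1 for $q=n$ and $A=1$. Then $P(\mathcal E)\ge1-n^{-1}$, and on $\mathcal E$,
$$|\hat D_k-D_k|\le C\{(N+\ell)\ell\}^{1/2}\quad\text{for all }(x,h)\text{ and }0\le k\le4.\tag{4.2}$$

**Lemma 4.2.** *For each $B\ge1$ there is a constant $C_B$ with the following property. Let $s\ge1$, and let $x_1<\dots<x_M$ be at least $2h$ apart, where $M\ge\exp(C_Bs^2)$. Suppose there are numbers $v_i\ge C_Bs^2$ such that*
$$\inf_{|y-x_i|\le h}nhf(y)\ge v_i/B,\qquad N(x_i,h)\le Bv_i,\qquad|D_1(x_i,h)|\le sv_i^{1/2}.\tag{4.3}$$
*Then $P(\hat f_h\text{ is unimodal})\le C_Bs^{-2}$.*

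**Proof.** Constants in this proof depend only on $B$. Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n/2$. Then $\Pi=\{X_1,\dots,X_{n'}\}$ is a Poisson process. Since (4.3) implies $n\ge2v_1/B$, we have $P(n'>n)\le2/n=O(s^{-2})$.

Put $k_i(y)=\phi'\{(x_i-y)/h\}$. Let $U_i$ and $V_i$ be the centred sums of $k_i$ over the points of $\Pi$ inside and outside $(x_i-h,x_i+h)$, respectively. The $U_i$ are independent, and $V_i$ is independent of $U_i$. By (4.3) and the inequality $(\phi')^2\le\phi$, we have $\operatorname{var}U_i\ge\delta v_i$ and $\operatorname{var}V_i\le Bv_i$.

Write $U_i$ as a sum of $r=\lceil16s^2/\delta\rceil$ independent, identically distributed centred Poisson sums. Their jumps are bounded by 1, and their variance is as large as we please if $C_B$ is large. By the central limit theorem, each exceeds its standard deviation with probability at least $1/8$. Therefore $P(U_i\ge4sv_i^{1/2})\ge8^{-r}$.

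Let $Z$ count the indices $i>M/2$ with $U_i\ge4sv_i^{1/2}$, and let $Z'$ count those among them with $V_i<-sv_i^{1/2}$. If $C_B$ is large then $EZ\ge s^2$. Also $\operatorname{var}Z\le EZ$ and $EZ'\le Bs^{-2}EZ$. Hence $Z>\frac12EZ>Z'$ with probability $1-O(s^{-2})$. In that case there is a first index $i>M/2$ with $U_i+V_i\ge3sv_i^{1/2}$.

Given $\Pi$, with $n'\le n$, the variable $\hat D_1(x_i,h)$ for this $i$ has variance at most $Bv_i$ and mean
$$U_i+V_i+\big(\tfrac32-n'/n\big)D_1(x_i,h)\ge\tfrac32sv_i^{1/2}.$$
It is therefore positive with probability $1-O(s^{-2})$. The same argument gives an index $i\le M/2$ with $\hat D_1(x_i,h)<0$. These two signs exclude unimodality. ∎

The next two lemmas concern the extremes of the resample. In their proofs we change location and scale so that $\hat h=1$ and $X_{(n)}=0$, and we put $a_i=-X_i\ge0$. The expected number of resampled points exceeding $x$ is then
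$$\Gamma(x)=\sum_i\Phi(-x-a_i).$$

**Lemma 4.3.** (a) *If $\lambda^2\ell\to0$ then $p_n(\lambda)\to1$, uniformly in the data.*

(b) *If $\lambda=\Lambda_n(c)$ with $c>0$, then $p_n(\lambda)\ge1-e^{-1/2}-o(1)$, uniformly in data for which $\hat N(x,\hat h)\le\ell^5$ at $x=X_{(1)}$ or at $x=X_{(n)}$.*

**Proof.** In case (b) we may assume, by reflection, that $\sum_i\phi(a_i)\le\ell^5$. Fix $\mu>0$, with $\mu<\frac12$ in case (b), and define $b$ by $\Gamma(b)=\mu$. The largest resampled point $\xi$ satisfies $P^*(\xi\ge b)\ge1-e^{-\mu}$.

Let $R$ be the contribution of the other points to $N^*(\xi-\lambda,\lambda)$. Suppose $R<\phi(0)-\phi(1)$. Since this bound is less than $\phi(1)$, all the other points lie to the left of $\xi-\lambda$. Moreover $N^*(\xi-\lambda,\lambda)<\phi(0)$, whereas $N^*(\cdot,\lambda)\ge\phi(0)$ at every resampled point. So $\hat f_\lambda^*$ is not unimodal.

It therefore suffices to show that $E^*\{RI(\xi\ge b)\}\to0$, and then to let $\mu\uparrow\infty$ in (a) or $\mu\uparrow\frac12$ in (b). Put $u_i=b+a_i$. By (4.1),
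$$E^*\{RI(\xi\ge b)\}\le\mu\lambda\sum_i\sup_{u\ge u_i}\phi\{(u-\lambda)/\tau\}.$$

Let $1\le A\le1/\lambda$. For $1\le u\le A$ we have $(u-\lambda)^2/\tau^2\ge u^2-3$ and $\phi(u)\le2u\Phi(-u)$. Hence each term with $u_i\le A$ is at most $CA\Phi(-u_i)$, the case $u_i<1$ being trivial. These terms total at most $CA\mu$. The terms with $u_i>2\ell^{1/2}$ total $o(1)$. Taking $A=2\ell^{1/2}$ proves (a).

For (b), take $A=\lambda^{-1/2}$ and note that $b\ge b_0=-\Phi^{-1}(\mu)>0$. If $A<u_i\le2\ell^{1/2}$ then
$$(u_i-\lambda)/\tau\ge u_i-o(1)\ge\max(a_i+b_0/2,\,A/2).$$
The corresponding term is at most $\phi(a_i)e^{-b_0A/8}$. These terms total at most $\ell^5e^{-b_0A/8}$, which tends to zero. ∎

**Lemma 4.4.** *Suppose $\lambda\le1$ and $\lambda^2\ell\to\infty$, and put $z=\ell^{1/2}/3$. With $P^*$-probability tending to $1$, uniformly in the data, $D_1^*(x,\lambda\hat h)$ is negative for all $x\ge X_{(n)}+z\hat h$ and positive for all $x\le X_{(1)}-z\hat h$.*

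**Proof.** By symmetry we consider only the upper tail. Put $\theta=\lambda z/2\to\infty$. Since $-\Gamma'(y)\ge y\Gamma(y)$, we have $\Gamma(y-\lambda)\ge e^\theta\Gamma(y)$ whenever $y-\lambda\ge z/2$. Define $b$ by $\Gamma(b)=1$. If $b\le z-\lambda$, then with probability at least $1-e^{-\theta}$ no resampled point exceeds $z$, and the claim follows.

Otherwise put $y_j=b-j\lambda$. Markov's and Chebyshev's inequalities show that the following hold with probability $1-O(e^{-\theta})$. No point exceeds $y_{-1}$; and for every $j\ge1$ with $y_j\ge z/2$, the number of points exceeding $y_j$ lies between $\frac12\Gamma(y_j)$ and $2\Gamma(y_j)$. The claim is then immediate for $x\ge y_{-1}$.

Suppose $x\ge z$ and $y_j\le x<y_{j-1}$ with $j\ge0$. At most $2\Gamma(y_{j+1})$ points contribute positively to $D_1^*(x,\lambda)$, each by at most 1. At least $(\frac12e^\theta-2)\Gamma(y_{j+1})$ points lie in $(y_{j+2},y_{j+1}]$, and each of these contributes at most $-3\phi(3)$. The sum is negative. ∎

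### 4.2. Proof of Theorem 3.1(a)

Fix $0<c<3/2$. By Section 2.2 we may assume that $f$ is unimodal, Lipschitz and compactly supported. All bounds in this subsection are uniform in $f$.

Call a pair $(x,h)$ *$t$-flat* if
$$N(x,h)\ge\ell^4\qquad\text{and}\qquad|D_1(x,h)|+|D_2(x,h)|\le tN(x,h)^{1/2}.$$
The next lemma is the main step. It shows that, under unimodality, further smoothing cannot destroy flatness faster than it does on a step.

**Lemma 4.5.** *Let $(x_0,h)$ be $t$-flat with $1\le t\le\ell$. Put $N_0=N(x_0,h)$ and $\epsilon=tN_0^{1/2}$, and suppose $|\lambda^2-\Lambda_n(c)^2|\le\ell^{-1}$. Then:*

(a) *$|nhf-N_0|\le C\epsilon$ on some interval of length $3h$;*

(b) *$N(x,h)\ge N_0/2$ for $|x-x_0|\le h$;*

(c) *there is a point $x_1=x_0+o(h)$ such that, for $|x-x_1|\le\lambda h(\log\ell)^{1/4}$,*
$$|D_1(x,\tau h)|\le\ell^{c/2+o(1)}\epsilon\qquad\text{and}\qquad N(x,\tau h)\le CN_0 .$$

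**Proof.** After an affine transformation we may take $x_0=0$, $h=1$ and the mode $m\le0$. Put $g=nf$, and note that $\epsilon\le N_0/\ell$. Flatness and (2.2) give
$$\Big|\int\phi g'\Big|\le\epsilon,\qquad\int|y-m|\,\phi(y)\,|g'(y)|\,dy\le(1+|m|)\epsilon .$$

For a bounded function $r$ that is locally Lipschitz on $(-\infty,1)$, define
$$\|r\|=\sup_y|r(y)|+\operatorname*{ess\,sup}_{y<1}\,(1+|y|)|r'(y)| .$$
Then $(1+|m|)|r(y)-r(m)|\le4\|r\|\,|y-m|$. This is clear if $|y-m|\ge(1+|m|)/2$. Otherwise every $v$ between $y$ and $m$ satisfies $v\le\frac12$ and $1+|v|\ge(1+|m|)/2$, and we integrate $r'$. Writing $r=r(m)+\{r-r(m)\}$, we conclude that
$$\Big|\int r\phi g'\Big|\le5\|r\|\epsilon.\tag{4.4}$$

For $1\le x\le4$, take $r(y)=\{\Phi(y)-I(y\ge x)\}/\phi(y)$. The usual bounds on Mills' ratio give $0<r'(y)<(1+y^2)^{-1}$ for $y<0$, and $\|r\|\le C$. The integral in (4.4) equals $g(x)-N_0$, which proves (a). In particular, $g\le2N_0$ on $[1,\infty)$.

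Part (b) follows from Jensen's inequality:
$$N(x,1)=e^{-x^2/2}\int e^{xy}\phi(y)g(y)\,dy\ge N_0\exp\{-x^2/2+xD_1(0,1)/N_0\}.$$

For (c), put
$$a=2+(2\ell-\log N_0)^{1/2},\qquad b=2+(\log N_0)^{1/2},\qquad x_1=\lambda^2(a-b)/2 .$$
Since $N_0\le n$, we have $b\le a\le2\ell^{1/2}$ and $ab\le(2+\ell^{1/2})^2$. For $x$ in the stated range, $|x|=O(\ell^{-1/2}\log\ell)$ and $a|x-x_1|=o(\log\ell)$.

Let $r_0(y)=\phi\{(y-x)/\tau\}/\phi(y)$, so that $D_1(x,\tau)=\tau\int r_0\phi g'$. We have
$$2\tau^2\log r_0(y)=\lambda^2\{(y+a)(y-b)+ab\}+2(x-x_1)y-x^2 .$$
Hence on $[-a,b]$,
$$r_0\le\rho:=\exp(\lambda^2ab/2+a|x-x_1|)\le\ell^{c/2+o(1)},\qquad(1+|y|)|r_0'(y)|\le C\rho\log\ell .$$
Let $r$ be the continuous function that equals $r_0$ on $[-a,b]$ and is constant on either side. By (4.4), $|\int r\phi g'|\le\ell^{c/2+o(1)}\epsilon$.

It remains to bound $\int\psi g'=-\int\psi'g$, where $\psi=(r_0-r)\phi$ vanishes on $[-a,b]$. Elsewhere $|\psi'(y)|\le|\phi'\{(y-x)/\tau\}|+\rho|\phi'(y)|$. Since $(a-|x|)/\tau\ge a-1$ and $(b-|x|)/\tau\ge b-1$,
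$$\sup_{y<-a}|\psi'(y)|\le C\rho\,\phi(a-2)\le C\rho N_0^{1/2}/n,\qquad\int_b^\infty|\psi'|\le C\rho\,\phi(b-2)\le C\rho N_0^{-1/2}.$$
Using $\int g=n$ on the left and $g\le2N_0$ on the right, we get $|\int\psi'g|\le C\rho N_0^{1/2}$. This proves the first bound in (c), which also implies $|D_1(x,\tau)|\le N_0$.

Finally, with $u=(x-y)/\tau$,
$$N(x,\tau)+D_1(x,\tau)=\int(1-u)\phi(u)g(y)\,dy\le CN_0 .$$
The inequality holds because the integrand is nonpositive for $y<-2$, while $\int_{-2}^1g\le N_0/\phi(2)$ and $g\le2N_0$ on $[1,\infty)$. The second bound in (c) follows. ∎

We now prove the theorem in four steps. By monotonicity we may take $\lambda=\Lambda_n(c)$, and we work on $\mathcal E$.

*Step 1: Reduction to a flat pair.* All stationary points of $\hat f_h$ lie in $[X_{(1)},X_{(n)}]$. When $h=\hat h$ one of them, say $\hat x$, is degenerate, since otherwise the number of modes would be constant near $\hat h$. Thus
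$$\hat D_1(\hat x,\hat h)=\hat D_2(\hat x,\hat h)=0.\tag{4.5}$$

Suppose $N(\hat x,\hat h)<\ell^4$. By (2.2) the function $N(\cdot,\hat h)$ is unimodal, so it is also less than $\ell^4$ at $X_{(1)}$ or at $X_{(n)}$. Then (4.2) and Lemma 4.3(b) give $p_n(\lambda)>\alpha$. This is the only place where we need $\alpha<1-e^{-1/2}$.

We may therefore assume that $N(\hat x,\hat h)\ge\ell^4$. By (4.2) and (4.5), the pair $(\hat x,\hat h)$ is then $C\ell^{1/2}$-flat.

*Step 2: Localising $\hat h$.* Let $\bar h$ be the supremum of the bandwidths of $\ell$-flat pairs. It is nonrandom, and it is finite by Lemma 4.5(a) and compactness of the support. (If there are no such pairs, Step 1 completes the proof.) Choose an $\ell$-flat pair $(x',h')$ with $h'\ge\bar h/2$. Put $h=\ell^{-2}h'$ and $v=\ell^{-2}N(x',h')\ge\ell^2$.

On the interval given by Lemma 4.5(a) we have $|nhf-v|\le Cv^{1/2}$. For $x$ in its middle third, the region $|y-x|>h'$ contributes $o(1)$ to $N(x,h)$ and to $D_1(x,h)$. As $\phi'$ is odd, it follows that $N(x,h)\le2v$ and $|D_1(x,h)|\le Cv^{1/2}$ there.

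Apply Lemma 4.2 with $M\ge\ell^2/2$ points in this middle third and $s=(\log\ell)^{1/4}$. It gives $P(\hat h>h)\to1$. Hence we may assume that
$$\bar h/(2\ell^2)\le\hat h\le\bar h.\tag{4.6}$$

*Step 3: Counting flat pairs.* Put $\eta=\ell^{-2}$ and $b_j=(1+\eta)^j$. Divide the $(x,h)$ half-plane into cells
$$[i\eta b_j,(i+1)\eta b_j)\times[b_j,b_{j+1}),$$
and call the cells with a given $j$ a row. At most $\ell^3$ rows meet the range (4.6).

For two pairs in the same cell,
$$N(x',h')\le2N(x,h)+1.\tag{4.7}$$
Indeed, the ratio of the two kernels is $1+o(1)$ where $|x'-y|\le(2\ell)^{1/2}h'$, and elsewhere the first kernel is at most $1/n$. Thus in a cell containing a flat pair, $N$ stays within a factor 3 of its value at that pair.

Put $\Delta_k=\hat D_k-D_k$. Then $h\,\partial_x\Delta_k=\Delta_{k+1}$ and $h\,\partial_h\Delta_k=(k+1)\Delta_k+\Delta_{k+2}$. By (4.2), $\Delta_1$ and $\Delta_2$ vary by only $o(N^{1/2})$ over such a cell.

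At a fixed pair with $N\ge\ell^4/3$, the variables $\hat D_1$ and $\hat D_2$ are sums of bounded independent terms, with variances at most $CN$. Bernstein's inequality therefore gives an absolute constant $\kappa\in(0,1)$ such that
$$P\big(|\Delta_1|+|\Delta_2|>\tfrac14tN^{1/2}\big)\le4e^{-2\kappa t^2},\qquad1\le t\le\ell.\tag{4.8}$$

Let $\mathcal T$ be the set of numbers $2^i\log\ell$, $i\ge0$, that do not exceed $\ell$. Call a row *rich* if at least one of the following holds:

(i) it contains a $(\log\ell)$-flat pair;

(ii) for some $t\in\mathcal T$, at least $e^{\kappa t^2}$ of its cells contain a $t$-flat pair.

Richness does not depend on the data.

Suppose the row containing $(\hat x,\hat h)$ is not rich. Let $t$ be the least element of $\mathcal T$ for which this pair is $t$-flat. Then $t>\log\ell$, so by (4.5), $|\Delta_1|+|\Delta_2|>\frac12tN^{1/2}$ at $(\hat x,\hat h)$. Consequently the event in (4.8) occurs at the lower left corner of its cell. Sum (4.8) over the rows that meet (4.6) and are not rich, over $t\in\mathcal T$, and over the cells containing a $t$-flat pair. The total is at most
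$$4\ell^3\sum_{t\in\mathcal T}e^{-\kappa t^2}\to0.$$
We may therefore assume that $\hat h$ lies in a rich row.

*Step 4: The bootstrap in a rich row.* Let $(x_0,h)$ be a $t$-flat pair in this row, with $t\in\mathcal T$, and put $N_0=N(x_0,h)$ and $v=\lambda N_0$. We can write $\tau\hat h=(1+\lambda'^2)^{1/2}h$, where $\lambda'^2=\lambda^2+O(\eta)$. Lemma 4.5, applied with $\lambda'$, provides an interval $J$ of length at least $\lambda\hat h(\log\ell)^{1/4}$ lying within $o(h)$ of $x_0$.

For $x\in J$, that lemma together with (4.1), (4.2) and (4.7) yields
$$\inf_{|y-x|\le\lambda\hat h}n\lambda\hat h\,\hat f_{\hat h}(y)\ge v/5,\qquad E^*N^*(x,\lambda\hat h)\le Cv,$$
$$|E^*D_1^*(x,\lambda\hat h)|\le\lambda^{3/2}\big\{\ell^{c/2+o(1)}t+C\ell^{1/2}\big\}v^{1/2}\le\ell^{-\delta}t\,v^{1/2}.$$
The last inequality uses $\lambda^{3/2}=\ell^{-3/4+o(1)}$ and $c<3/2$. These are conditions (4.3) for the resample at bandwidth $\lambda\hat h$, with a fixed $B$, for any $s\ge\ell^{-\delta}t$. Note also that $v\ge\ell^3$.

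In case (i), take $M\asymp(\log\ell)^{1/4}$ points in the single interval $J$, and $s^2=C_B^{-1}\log M$.

In case (ii), select $M\ge\frac12\eta e^{\kappa t^2}\ge e^{\kappa t^2/2}$ pairs in the row that are $t$-flat and whose first coordinates are at least $b_j$ apart. Take one point from each of their intervals $J$, and $s^2=\kappa t^2/(2C_B)$.

In both cases $s\to\infty$ uniformly and Lemma 4.2 applies. Hence $p_n(\lambda)\ge1-o(1)>\alpha$, which completes the proof. ∎

### 4.3. Proofs of Theorem 3.1(b) and Corollary 3.1

We begin with facts about any unimodal step density $f$, scaled so that its longest step has length 1. Let it have jumps $\beta_0,\dots,\beta_r$ at $t_0<\dots<t_r$. Then
$$N(x,h)\le Cnh,\qquad D_k(x,h)=nh\sum_j\beta_j\,\phi^{(k-1)}\{(x-t_j)/h\}\quad(k\ge1).\tag{4.9}$$
Let $w$ be the length of the highest step, and $\mathcal J_0$ the middle half of that step. Let $\mathcal J_-$ and $\mathcal J_+$ be the parts of $[t_0-\frac12,t_r+\frac12]$ to the left and right of $\mathcal J_0$.

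For $x\in\mathcal J_+$ the nearest jump is downward and within distance $\frac12$, and every upward jump is at least $w/2$ further away. The symmetric statement holds on $\mathcal J_-$. On $\mathcal J_0$, all terms of $D_2$ in (4.9) are negative. So, for small $h$,
$$\mp D_1(x,h)\ge\delta nh\,\phi\Big(\frac1{2h}\Big)\ \text{ on }\mathcal J_\pm,\qquad-D_2(x,h)\ge\delta nh\,\phi\Big(\frac w{2h}\Big)\ \text{ on }\mathcal J_0.\tag{4.10}$$
A function whose derivatives have these signs is unimodal on $[t_0-\frac12,t_r+\frac12]$.

Put $\omega(h)=(nh)^{1/2}\phi\{1/(2h)\}$, an increasing function, and define $\tilde h$ by $\omega(\tilde h)=1/\log\ell$. Then $\tilde h\sim\frac12\ell^{-1/2}$, and
$$\omega(\sigma\tilde h)\ge(\log\ell)^{-1}\exp\{(1-\sigma^{-2})/(8\tilde h^2)\},\qquad\sigma\ge1.\tag{4.11}$$
In particular $\omega(2\tilde h)\ge n^{1/3}$. By (4.2) and (4.10), $\hat f_{2\tilde h}$ is unimodal on $\mathcal E$, and so $\hat h\le2\tilde h$ on that event.

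Now take $f=f^{[d]}$, for which $w=\frac12$. By (4.9), the variables $(n\tilde h)^{-1/2}\hat D_1(j-\frac12,\tilde h)$, $1\le j\le d$, have means tending to zero. Their variances have positive limits and their covariances tend to zero. By the central limit theorem, at least one of them is positive with probability tending to $1-2^{-d}$. Since $\hat D_1(0,\tilde h)<0$ on $\mathcal E$, such a positive value makes $\hat f_{\tilde h}$ multimodal. Therefore
$$\liminf P\big(\mathcal E\cap\{\tilde h<\hat h\le2\tilde h\}\big)\ge1-2^{-d}.$$

It suffices to show that $p_n(\lambda)\to0$ uniformly on this event, for $\lambda=\Lambda_n(c)$ with $c>3/2$. By (4.11), $\omega(\tau\hat h)\ge\ell^{c/2+o(1)}$, which is of larger order than $\ell^{1/2}$. Hence (4.1), (4.2) and (4.10) give
$$\mp E^*D_1^*(x,\lambda\hat h)\ge\lambda^2(n\tilde h)^{1/2}\ell^{c/2+o(1)}\ \text{ on }\mathcal J_\pm,\qquad-E^*D_2^*(x,\lambda\hat h)\ge n^{7/8+o(1)}\ \text{ on }\mathcal J_0 .$$

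Apply Lemma 4.1 to the resample with $q=\lceil\ell\rceil$ and $A=1$. Both $E^*N^*(x,\lambda\hat h)$ and $n/q$ are at most $C\lambda n\tilde h$. So, with $P^*$-probability at least $1-1/\ell$, the deviations of $D_1^*$ and $D_2^*$ from their means are uniformly at most $C(\lambda n\tilde h\log\ell)^{1/2}$.

These deviations are negligible, because $\lambda^{3/2}\ell^{c/2}=\ell^{c/2-3/4+o(1)}$ and $c>3/2$. Thus the derivatives of $\hat f^*_{\lambda\hat h}$ have the signs in (4.10). Since $\ell^{1/2}\hat h/3\le\frac12$, Lemma 4.4 covers the rest of the line. This proves the bound for $f^{[d]}$, and letting $d\to\infty$ gives $S_n\to1$. ∎

For the corollary, Theorem 3.1(b) shows that $\lambda_n\le\Lambda_n(2)$ for all large $n$, so we may take $\lambda=\Lambda_n(2)$. For $f\in\mathcal U_0$, the variable $n^{1/5}\hat h$ is bounded away from zero and infinity in probability; see Corollary 2.1 of Mammen, Marron and Fisher (1992), or (5.2) of Hall and York (2001).

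By (4.2), with probability tending to 1 the following hold for $x$ within $\hat h$ of the mode. Both $\hat N(x,\hat h)$ and $\hat N(x,\tau\hat h)$ are of exact order $n\hat h$, and
$$|\hat D_1(x,\tau\hat h)|\le Cn\hat h^3+C(n\hat h\ell)^{1/2}\le C(n\hat h\ell)^{1/2}.$$
Since $\lambda^{3/2}\ell^{1/2}\to0$, Lemma 4.2 applies to the resample with $v_i=\lambda n\hat h$, $M\asymp1/\lambda$ and $s^2=C_B^{-1}\log M$. Hence $p_n(\lambda)\to1$ in probability. ∎

### 4.4. Proof of Theorem 3.2

Part (b) is Lemma 4.3(a). For (a), monotonicity allows us to assume that $\lambda=\lambda_n\to0$.

Since $\mathcal U$ is closed in $L^1$, there is an $h_0>0$ for which $f_{h_0}$ is not unimodal. The law of large numbers then gives $P(\hat h>h_0)\to1$. Also $\hat h\le X_{(n)}-X_{(1)}$, because at that bandwidth the estimator is concave between the extremes. Thus, with probability tending to 1,
$$\delta\le\hat h\le C.\tag{4.12}$$
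Rescale so that $\hat h=1$. The data, and the mode $m$ of $\hat f_1$, then lie in a fixed interval $[-B,B]$.

For a probability measure $\mu$ on $[-B,B]$ and $|m|\le B$, the function $W(y)=(y-m)(\phi*\mu)'(y)$ is analytic and not identically zero. Each derivative $W^{(j)}(x)$ is continuous in $(\mu,m,x)$, and this triple ranges over a compact set when $|x|\le B+1$. Hence there are $r$ and $\delta$, depending only on $B$, such that $\max_{j\le r}|W^{(j)}(x)|\ge\delta$.

Taylor's theorem and the equivalence of norms on polynomials of degree at most $r$ now give $\int_{-1}^1|W(x+\lambda u)|\,du\ge\delta\lambda^r$ for small $\lambda$. Applying (2.2) to the unimodal density $\hat f_1$, with bandwidth $\lambda$, we obtain
$$(x-m)\hat f_\tau'(x)+\lambda^2\hat f_\tau''(x)\le-\delta\lambda^r,\qquad|x|\le B+1.\tag{4.13}$$
Moreover, for $B+1\le|x|\le B+\ell^{1/2}/3$,
$$-\operatorname{sgn}(x)\hat f_\tau'(x)\ge\delta\phi(|x|+B)\ge n^{-1/5}.\tag{4.14}$$

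Recall that $\lambda\ge\ell^{-1/2}$ for large $n$. By Lemma 4.1, with $P^*$-probability tending to 1, the first two derivatives of $\hat f_\lambda^*$ are uniformly within $n^{-2/5}$ of those of $\hat f_\tau$. Then (4.13) shows that every stationary point of $\hat f^*_\lambda$ in $[-B-1,B+1]$ is a nondegenerate maximum, so there is at most one. Inequality (4.14) and Lemma 4.4 exclude stationary points elsewhere. Hence $p_n(\lambda)\to0$ in probability. ∎

### 4.5. Proof of Theorem 3.3

Constants may now depend on $f$ and $\lambda$.

(a) We use the notation of Section 4.3, and put $h=\tau^{-1/2}\tilde h$. A longest step contains an interval of fixed positive length whose points are at least $\frac12\tau^{-1/2}$ from every jump. On that interval (4.9) gives
$$|D_1(x,h)|\le Cnh\,\phi\{1/(2\tilde h)\}=o\{(nh)^{1/2}\}.$$
Lemma 4.2, with $v_i=nh$, $M\asymp1/h$ and $s^2=C_B^{-1}\log M$, shows that $P(\hat h>h)\to1$. We may therefore assume that $\mathcal E$ holds and that $H=\tau\hat h$ lies in $[\tau^{1/2}\tilde h,2\tau\tilde h]$. By (4.11), $\omega(H)\ge n^\delta$.

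Apply Lemma 4.1 to the resample with $q=n$ and $A=\lambda^2+1$, and use (4.1) and (4.2). Except on an event of $P^*$-probability at most $n^{-\lambda^2-1}$, for all $x$ and $k=1,2$,
$$\big|D_k^*(x,\lambda\hat h)-(\lambda/\tau)^{k+1}D_k(x,H)\big|\le C[\{N(x,H)+\ell\}\ell]^{1/2}.\tag{4.15}$$
The derivatives of $\hat f^*_{\lambda\hat h}$ then have the signs in (4.10).

For $x\ge t_r$ put $G(x)=nH\phi\{(x-t_r)/H\}$. We have $-D_1(x,H)\ge\delta G(x)$ and $N(x,H)\le CG(x)$. Define $x_+>t_r$ by $G(x_+)=\ell^2$. By (4.15), $D_1^*(\cdot,\lambda\hat h)<0$ on $[t_r,x_+]$.

The same sign holds beyond $x_+$ unless some resampled point exceeds $x_+$. The $P^*$-probability of that event is at most
$$n\exp\Big\{-\frac{(x_+-t_r)^2}{2\hat h^2}\Big\}\le Cn\Big(\frac{\ell^2}{nH}\Big)^{\tau^2}\le Cn^{-\lambda^2}\ell^{5\tau^2/2}.$$
The lower tail is treated in the same way, and (a) follows.

(b) We may assume (4.12). Put $a_i=(\beta-X_i)/\hat h\in[0,C]$, and change coordinates so that $\beta=0$ and $\hat h=1$. The empirical distribution function is uniformly within $O_p(n^{-1/2})$ of the true one. By the endpoint condition it follows that, with probability tending to 1,
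$$n^{-1}\sum_ie^{-ua_i}\asymp u^{-\gamma}\qquad\text{uniformly in }1\le u\le\ell .$$
Hence, for $x\asymp\ell^{1/2}$,
$$\Gamma(x)=\sum_i\Phi(-x-a_i)\asymp n\phi(x)\,\ell^{-(\gamma+1)/2},\qquad E^*N^*(x,\lambda)\le Cn\phi(x/\tau)\,\ell^{-\gamma/2}.$$
Choose $x>0$ so that $n\phi(x/\tau)=\ell^{\gamma/2-5/4}$. Then $x\asymp\ell^{1/2}$, $E^*N^*(x,\lambda)\le C\ell^{-5/4}$, and
$$\Gamma(x+x^{-1})\asymp\Gamma(x)\asymp n^{-\lambda^2}\ell^{\lambda^2\gamma/2-1/2-5\tau^2/4}.$$

Let $A_i$ be the event that $X_i^*\ge x+x^{-1}$, that all other resampled points are less than $x$, and that those other points contribute at most $\ell^{-9/8}$ to $N^*(x,\lambda)$. On $A_i$,
$$N^*(x,\lambda)\le\phi\{1/(\lambda x)\}+\ell^{-9/8}<\phi(0).$$
There are resampled points on both sides of $x$, and $N^*(\cdot,\lambda)\ge\phi(0)$ at each of them. So $\hat f_\lambda^*$ is not unimodal on $A_i$.

The events $A_i$ are disjoint. By independence and Markov's inequality,
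$$p_n(\lambda)\ge\sum_iP^*(A_i)\ge\Gamma(x+x^{-1})\{1-\Gamma(x)-C\ell^{-1/8}\}.$$
Since $\frac12+\frac54\tau^2<2\tau^2$, part (b) follows. ∎
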